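\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PS}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Learned Prognostic Scores: Sharp Identification and Minimax Rates
for Treatment Effects without Covariate Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification and estimation of treatment effects (TEs) when the covariates do not overlap but an unknown prognostic score does. Treatment may be a deterministic function of the covariates, with no regularity. We show that the geometry of the score's level sets decides what can be learned. Their connected components are identified, even with non-injective decoders, and an individualized TE is identified exactly when its component meets both treatment groups. An isoperimetric inequality on the level sets then bounds counterfactual error by factual error, with a sharp exponent, no imbalance term, and no further dependence on the covariate dimension. Finally, we find the minimax rates for $s$-smooth scores of $m$ covariates, given $N$ observations. Individualized TEs can be estimated at the same rate as in a randomized trial. The rate for the average TE is $N^{-s/(2s+1)}+N^{-2s/(2s+m+1)}$.
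\end{abstract}

\section{Introduction}

Most methods for estimating treatment effects (TEs) from observational data require \emph{overlap}: every covariate value must occur under both treatment and control. Overlap fails when treatment follows a guideline or an algorithm, and it becomes more restrictive as covariates are added \cite{damour}.

A \emph{prognostic score} \cite{hansen}, which retains only what the covariates say about the outcome, can overlap when the covariates do not. If the score were known, one could simply adjust for it. In practice it must be learned from the same data that lack overlap. It is then unclear how to tell that a treated subject and a distant control subject have the same score.

Wu and Fukumizu \cite{wf} learn the score as the latent variable of a variational autoencoder, with one decoder for each treatment. Their identification results use injective decoders and a condition called (M2): the \emph{fitted} representation must be constant on the level sets of the \emph{true} score. This condition assumes that the difficulty above has been overcome by training, and the sufficient condition offered for it is linearity. They also ask whether injectivity is necessary. The basic question therefore remains: when can overlap of an unknown score replace overlap of the covariates, and at what statistical cost?

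Our answer starts from an observation about level sets. A connected level set that contains treated and control subjects must contain a place where the two groups touch. If the level set has no bottlenecks, many subjects lie near such places, whatever the assignment rule. We develop this into three results, proved in Appendix~\ref{sec:proofs}:
\begin{enumerate}
\item[1)] a necessary and sufficient condition for identifying an individualized TE, which makes (M2) a conclusion for connected level sets and allows non-injective decoders (Theorem~\ref{th:id});
\item[2)] a bound on TE error by factual error alone, together with a converse showing that its geometric assumption is necessary (Theorem~\ref{th:bound} and Proposition~\ref{pr:sharp});
\item[3)] the exact minimax rates for individualized and average TEs, over all assignment mechanisms under which the score overlaps (Theorem~\ref{th:minimax}).
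\end{enumerate}

\subsection{Related work}

\textbf{Limited overlap.}
Armstrong and Koles\'ar \cite{ak} give optimal inference over convex smoothness classes without requiring overlap. Cai et al.\ \cite{cai} characterize identifiability of the average TE through conditions on outcome and propensity classes. The preprint \cite{beyond} studies minimax extrapolation under a model for the effect. Our restriction is a different one: the two outcome regressions share an unknown nonparametric score.

\textbf{Prognostic scores} have been used to weaken overlap through linear dimension reduction \cite{luo} and through deconfounding scores \cite{df,clivio}. The analysis in \cite{clivio} retains one-sided covariate overlap.

\textbf{Regression discontinuity.}
Besides \cite{wf}, the closest work is by Deaner and Kwon \cite{dk}. For a sharp design with comonotone scalar outcome regressions, they identify the link between the regressions at the treatment frontier, carry it along level sets, and estimate it by local linear regression. That extrapolation principle is theirs. Our identification theorem needs no order and no single-valued link, and it has a converse. Our error bounds assume nothing about the regularity of a frontier. The exponent $s/(2s+1)$ is known for integrals over a regular hypersurface \cite{cg}. Here it arises as the worst case over all assignment rules when $m\le 2s+1$, and we show that it is unattainable otherwise.

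\textbf{Representation learning.}
The bounds of \cite{shalit,johansson,wf} add a measure of imbalance to the factual error. Theorem~\ref{th:bound} needs no such term. Expansion assumptions play a related role in the theory of self-training \cite{wei}. Identifiability of latent variable models is studied in \cite{khem} and, for non-injective piecewise affine decoders, in \cite{wu26}. We use only conditional means and assume no latent distribution.

\textbf{Tools.}
Light maps and their relation to components of level sets are classical \cite{whyburn}. The change of variable behind Theorem~\ref{th:bound} is the Modica--Mortola device \cite{modica}. Projection-kernel $U$-statistics and mixture lower bounds for causal functionals come from \cite{robins08,robins09}; see also \cite{kennedy}. Close pairs of observations are used for variance estimation in \cite{shen}.

\section{Setup and preliminaries}

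\subsection{Counterfactuals and treatment effects}

We observe a covariate $X$ with closed support $\cX\subseteq\R^m$, a treatment $T\in\{0,1\}$ with $0<\Pr(T=1)<1$, and an outcome $Y=Y(T)\in\R^d$. Put $\mu_t(x)=\E(Y(t)\mid X=x)$. The conditional average TE (CATE) and the average TE (ATE) are
\[
\tau(x)=\mu_1(x)-\mu_0(x),\qquad \nu=\E\,\tau(X).
\]
We assume that $Y(t)$ is independent of $T$ given $X$, so $\E(Y\mid X,T)=\mu_T(X)$. Let $\cX_t$ be the closed support of $X$ given $T=t$. Then $\cX=\cX_0\cup\cX_1$. The propensity score $e(x)=\Pr(T=1\mid X=x)$ is an unknown measurable function, which may take only the values $0$ and $1$.

\subsection{Prognostic scores and models}

A \emph{score} is a random vector $S=\PS(X)$ such that $\mu_t=j_t\circ\PS$ for some functions $j_0,j_1$. Write $\Pr_u$ and $\E_u$ for conditioning on $S=u$, and set
\[
\pi(u)=\min_t{\textstyle\Pr_u}(T=t).
\]
The score \emph{overlaps} if $\pi(S)>0$ almost surely.

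\begin{definition}
A \emph{model} consists of a continuous representation $h:\cX\to\R^n$, for any $n$, and continuous decoders $f_0,f_1:h(\cX)\to\R^d$. It predicts $\hat\mu_t=f_t\circ h$ and $\hat\tau=\hat\mu_1-\hat\mu_0$. It \emph{fits} if $\hat\mu_T(X)=\E(Y\mid X,T)$ almost surely.
\end{definition}

This is the setting of \cite[Proposition~2]{wf}, where the prior is noiseless and shared by the two treatments. It is also the architecture of \cite{shalit}. In this notation, condition (G2$'$) of \cite{wf} says that $j_0,j_1$ are injective, and (M2) says that $\PS(x)=\PS(x')$ implies $h(x)=h(x')$. We continue their labels for conditions on the generating process (G), the model (M), and the data (D).

\section{Identification under limited overlap}

The decoders must be restricted in some way. If $n=2d$ and $f_0,f_1$ are coordinate projections, every pair of continuous functions is a model, so nothing can be extrapolated. The following weak restriction suffices.

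\begin{definition}
A model is \emph{light} if neither decoder is constant on a connected subset of $h(\cX)$ with more than one point.
\end{definition}

Injective decoders give light models. So do finite-to-one and countable-to-one decoders, such as U-shaped or periodic responses to a scalar score.

\begin{theorem}[Identification via connected level sets]\label{th:id}
Let $(h,f)$ be a light model that fits. Let $C(x)$ be the connected component of $x$ in $h^{-1}(h(x))$.
\begin{enumerate}
\item[1)] (Recovery) Every light model that fits gives the same sets $C(x)$.
\item[2)] (Identification) If $C(x)$ meets $\cX_t$, all light models that fit agree on $\hat\mu_t(x)$.
\item[3)] (Converse) If $\cX$ is compact and $C(x)$ misses $\cX_0$ or $\cX_1$, then there are two light models that fit and disagree on $\hat\tau(x)$.
\end{enumerate}
\end{theorem}

By 1), the observational distribution itself determines where the criterion holds.

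\begin{corollary}\label{co:m2}
Suppose that $(\PS,j)$ is a light model and that the level sets of $\PS$ are connected. Then every light model that fits satisfies (M2). If the score also overlaps, every such model has $\hat\tau(X)=\tau(X)$ almost surely.
\end{corollary}

Score overlap alone is insufficient. Take the example of \cite[Sec.~C.1]{wf}, where $S=|X|$ and $T=\one\{X+\epsilon>0\}$ with bounded $\epsilon$. Let $j_0,j_1$ be continuous and injective, and restrict $X$ to a large symmetric interval. The score overlaps, but $C(x)=\{x\}$. By 3), the CATE is not identified for large $|x|$.

\section{Estimation under limited overlap}

\subsection{Factual error controls counterfactual error}

The quantitative form of connectedness is Cheeger's isoperimetric inequality. Let $|\nabla g|(x)=\limsup_{x'\to x}|g(x')-g(x)|/|x'-x|$, taken as zero at isolated points. Under $\E_u$, let $X'$ be an independent copy of $X$.

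\begin{itemize}
\item[\textbf{(G3)}] (No bottlenecks) For almost every $u$, all bounded Lipschitz $g:\cX\to\R$ satisfy
\[
\E_u|g(X)-g(X')|\le K\,\E_u|\nabla g|(X).
\]
\item[\textbf{(M4)}] (Regular model) The maps $h,f_0,f_1$ are $L$-Lipschitz, with $f_t$ defined on a closed set containing $h(\cX)$. For each $t$, this set is a union of $M$ closed pieces, on each of which $|f_t(z)-f_t(z')|\ge|z-z'|/L$.
\end{itemize}

If $\PS$ is linear and $X$ is Gaussian with covariance at most $\sigma^2I$, then (G3) holds with $K=\sigma\sqrt{\pi/2}$ in every dimension \cite{pisier}. If $\PS$ is linear and $X$ is uniform on a convex body, one can take $K$ to be its diameter \cite{ad}. Up to the constant, (G3) is preserved by bi-Lipschitz changes of coordinates and by reweighting with a density bounded above and below. Condition (M4) covers bi-Lipschitz decoders and ReLU decoders whose affine pieces are injective.

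Define the \emph{factual excess risks}
\[
R(u)=\E_u|\hat\mu_T(X)-\mu_T(X)|^2,\qquad R=\E\,R(S).
\]
Least squares on the observed outcomes targets $R$.

\begin{theorem}[CATE error bound]\label{th:bound}
Let $S$ be any score satisfying (G3), and let the model satisfy (M4). For almost every $u$ with $\pi(u)>0$,
\begin{equation}\label{eq:cond}
\big(\E_u|\hat\tau(X)-\tau(X)|^2\big)^{1/2}\le
2\Big(\frac{R(u)}{\pi(u)}\Big)^{1/2}+12L^2\Big(\frac{\sqrt n\,M^2K\,R(u)}{\pi(u)}\Big)^{1/3}.
\end{equation}
In particular, if $\pi(S)\ge\eta>0$ almost surely, then
\begin{equation}\label{eq:pehe}
\big(\E|\hat\tau(X)-\tau(X)|^2\big)^{1/2}\le 2(R/\eta)^{1/2}+12L^2\big(\sqrt n\,M^2K\,R/\eta\big)^{1/3}.
\end{equation}
\end{theorem}

The model may be misspecified, and the true $j_t$ need not be continuous or injective. The covariate dimension $m$ does not appear, and the assignment mechanism enters the constants only through $\pi$.

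Any guarantee for factual regression now gives one for the CATE. For example, with bounded outcomes, least squares over a finite class $\mathcal H$ of bounded models has $\E R\lesssim\min_{\mathcal H}R+\log(2|\mathcal H|)/N$ \cite[Theorem~7.1]{gkkw}. If these models satisfy (M4) and one of them fits, the expected value of the left side of \eqref{eq:pehe} is $O((\log(2|\mathcal H|)/N)^{1/3})$.

\begin{proposition}[Sharpness]\label{pr:sharp}
The exponent $1/3$ in Theorem~\ref{th:bound} cannot be increased. Moreover, let $\mu_0=\mu_1=\PS$ be scalar and $1$-Lipschitz, and fix $u$. Suppose the left side of \eqref{eq:cond} is at most
\[
C\{(R(u)/\pi(u))^{1/2}+(R(u)/\pi(u))^{1/3}\}
\]
for all deterministic assignments with $\pi(u)>0$ and all models satisfying (M4) with $(n,M,L)=(1,1,2)$. Then every nonempty closed $A\subseteq\cX$ satisfies
\[
\liminf_{a\downarrow0}\frac{\Pr_u(0<\dist(X,A)<a)}{a}\ge\frac{\min\{\Pr_u(X\in A),\Pr_u(X\notin A)\}}{8C^3}.
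\]
\end{proposition}

The last display is the set form of the inequality in (G3) \cite{bh}. Thus isoperimetry is necessary for a bound of this form to hold for every assignment rule.

\subsection{Minimax rates}

Fix $\cX=[0,1]^m$, $1\le d<m$, $s\ge1$, and $\gamma=\max(s,d+1)$. The H\"older norm $\|\cdot\|_{C^\alpha}$ bounds all derivatives of order less than $\alpha$, and the H\"older constant of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. For $\alpha=0$ it is the supremum norm, with no continuity required.

\begin{itemize}
\item[\textbf{(G4)}] (Smooth shared score) For both $t$, $\|\mu_t\|_{C^s}\le L$, and $\mu_{1-t}=i_t\circ\mu_t$ for an unknown \emph{link} $i_t:\R^d\to\R^d$ with $\|i_t\|_{C^\gamma}\le L$.
\item[\textbf{(G5)}] (Non-degenerate score) Let $F_t$ be the law of $\mu_t(X)$, and let $\cS_t=\mu_t(\cX)$. For $u\in\cS_t$ and $0<r\le1$, the set $\cS_t\cap B(u,r)$ contains a ball of radius $r/L$, and $F_t(B(u,2r))\le L\,F_t(B(u,r))$.
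\item[\textbf{(D3)}] (Sampling) $X$ has an unknown density $p\ge1/L$ with $\|p\|_{C^{s-1}}\le L$, and
\[
\E[\exp(|Y-\mu_T(X)|^2/L^2)\mid X,T]\le2.
\]
\end{itemize}

Condition (G4) is a quantitative version of (G2$'$). It makes $S=\mu_0(X)$ a score, and conditioning on $\mu_1(X)$ is the same as conditioning on $S$. Conditions (G3)--(G5) hold, for instance, for single-index models whose smooth response functions have derivatives bounded away from zero. They still hold after any $C^s$ bi-Lipschitz deformation of the cube.

Let $\mathcal P$ be the class of generating processes satisfying (G3) with $K\le L$, (G4), (G5), (D3), and $\pi(S)\ge\eta$ almost surely. \emph{The last inequality is the only restriction on the propensity score.}

\begin{theorem}[Minimax rates]\label{th:minimax}
Fix $0<\eta<1/2$, and let $L$ be sufficiently large in terms of $m,d,s$. For estimators based on $N$ independent observations of $(X,T,Y)$, as $N\to\infty$,
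\begin{align}
\inf_{\hat\tau}\sup_{\mathcal P}\E\|\hat\tau-\tau\|_\infty&\asymp(\log N/N)^{s/(2s+m)},\label{eq:cate}\\
\inf_{\hat\nu}\sup_{\mathcal P}\E|\hat\nu-\nu|&\asymp N^{-s/(2s+1)}+N^{-2s/(2s+m+1)}.\label{eq:ate}
\end{align}
The lower bound in \eqref{eq:cate} holds already for randomized trials with $e\equiv1/2$. The lower bound in \eqref{eq:ate} holds already for uniform $X$ and deterministic assignment.
\end{theorem}

For the CATE, losing covariate overlap costs only a constant factor. For the ATE, the rate is the one-dimensional rate $N^{-s/(2s+1)}$ when $m\le2s+1$, and it is slower for larger $m$. An analyst who is given $S$ faces an ordinary $d$-dimensional problem with strict overlap. An analyst who must learn $S$ cannot attain $N^{-1/2}$ at any finite smoothness.

The \textbf{estimator} for the ATE has three steps. We i) fit a pilot model, ii) match nearby treated and control subjects and use the matched averages to fit the link locally, and iii) impute the missing outcomes through a linearization of that link. The matching weights are $k(X,X')T(1-T')$ for a symmetric kernel $k$ that reproduces polynomials. For a polynomial $\varphi$ that $k$ reproduces,
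\[
\iint k(x,x')\,e(x)(1-e(x'))\,(\varphi(x)-\varphi(x'))\,dx\,dx'=0
\]
for every function $e$. This identity removes the need for a regular propensity score. Isoperimetry supplies enough matched pairs at every level of the score.

\section{Conclusion}

An overlapping prognostic score can replace overlapping covariates, even when it has to be learned, provided its level sets are connected. Isoperimetry makes this statement quantitative and leads to sharp rates.

Our results concern a score shared by the two treatments. They do not cover the treatment-specific scores of \cite[Theorem~1]{wf} or variational training. The minimax estimators use the constants of $\mathcal P$, and we make no claim about their computational cost. The lower bounds use two-point outcome distributions; we have not determined the ATE rate when the noise is known to be additive and independent of $(X,T)$.

\appendix
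\section{Proofs}\label{sec:proofs}

\subsection{Identification}

We use two facts from \cite[Ch.~II]{hw}. A compact, totally disconnected metric space has dimension at most zero. A separable metric space that is a countable union of closed sets of dimension at most zero also has dimension at most zero, and so contains no connected set with two points.

\begin{proof}[Proof of Theorem~\ref{th:id}]
Let $(h',f')$ be another light model that fits. By continuity, $f'_t\circ h'=f_t\circ h$ on $\cX_t$.

1) Put $A_t=\{z\in h'(\cX):f'_t(z)=f_t(h(x))\}$. Since $\cX=\cX_0\cup\cX_1$, we have $h'(C(x))\subseteq A_0\cup A_1$. Each $A_t$ is $\sigma$-compact, being closed in $h'(\cX)$, and is totally disconnected by lightness. By the facts above, the connected set $h'(C(x))$ is a point. Hence $C(x)$ lies in the corresponding component for $h'$. Exchanging the models gives equality.

2) For $\tilde x\in C(x)\cap\cX_t$, we have $f'_t(h'(x))=f'_t(h'(\tilde x))=f_t(h(\tilde x))=f_t(h(x))$.

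3) Suppose $C(x)$ misses $\cX_1$; the other case is symmetric. Put $g=f_1\circ h$ and $y=g(x)$. By lightness, $C(x)$ is also the component of $x$ in $g^{-1}(y)$. Let $C_r$ be the component of $x$ in the compact set $D_r=\{|g-y|\le r\}$. A decreasing intersection of compact connected sets is connected, so $\bigcap_{r>0}C_r=C(x)$. Hence some $C_r$ misses $\cX_1$. In a compact metric space, a component is the intersection of the clopen sets containing it. So there is a set $U\supseteq C_r$, clopen in $D_r$, that misses $\cX_1$.

Let $\sigma$ be a homeomorphism of $\R^d$ that moves $y$ and is the identity outside $B(y,r/2)$. Define $g'=\sigma\circ g$ on $U$ and $g'=g$ elsewhere. This function is continuous, because $|g-y|=r$ on the boundary of $U$ in $\cX$. The model
\[
h'=(h,g'),\qquad f'_0(z,y')=f_0(z),\qquad f'_1(z,y')=y'
\]
fits, and it changes $\hat\tau(x)$ by $\sigma(y)-y\ne0$.

To check lightness, let $D\subseteq h'(\cX)$ be nonempty and connected, with projection $D'$ on $h(\cX)$. If $f'_0$ is constant on $D$, then $f_0$ is constant on $D'$. If $f'_1=y'$ on $D$, then $f_1$ takes values in $\{y',\sigma^{-1}(y')\}$ on the connected set $D'$, and so is constant there. In either case $D'$ is a point. The projection is at most two-to-one, so $D$ is a point.
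\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:m2}]
Apply Theorem~\ref{th:id} to $(\PS,j)$. The sets $C(x)$ are the level sets of $\PS$, so 1) gives (M2). For almost every $u$, the law $\Pr_u$ is concentrated on $\{\PS(X)=u,\ X\in\cX_T\}$. If $\pi(u)>0$, the level set therefore meets both $\cX_0$ and $\cX_1$, and 2) applies.
\end{proof}

\subsection{The error bound}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Fix $u$ at which (G3) holds. For each $t$ and each nonempty piece $D$ in (M4), let $z_{t,D}$ minimize $|f_t(z)-j_t(u)|$ over $D$. A minimizer exists because $D$ is closed and the objective is coercive on $D$. For $z\in D$,
\[
|z-z_{t,D}|\le L|f_t(z)-f_t(z_{t,D})|\le2L|f_t(z)-j_t(u)|.
\]
Let $A$ be the set of these at most $2M$ minimizers, and let $A_k$ be the set of their $k$th coordinates. Then
\[
\sum_{k=1}^n\E_u\dist(h_k(X),A_k)^2\le\E_u\dist(h(X),A)^2\le4L^2R(u).
\]

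Define $\Psi_k(z)=\int_0^z\dist(y,A_k)^2\,dy$. The set $\{y:\dist(y,A_k)\le r\}$ has length at most $4Mr$. Therefore
\[
|\Psi_k(z)-\Psi_k(z')|\ge\int_0^{|z-z'|}\Big(\frac{y}{4M}\Big)^2dy=\frac{|z-z'|^3}{48M^2}.
\]
The truncation of $\Psi_k\circ h_k$ to a bounded interval is Lipschitz, with slope at most $L\dist(h_k(x),A_k)^2$ at $x$. Apply (G3), remove the truncation by Fatou's lemma, and sum over $k$. Since $|z|^3\le\sqrt n\sum_k|z_k|^3$, we obtain
\begin{equation}\label{eq:quantm2}
\E_u|h(X)-h(X')|^3\le192\sqrt n\,M^2KL^3R(u).
\end{equation}

Let $(X',T')$ be an independent copy of $(X,T)$ under $\Pr_u$. We have
\[
|\hat\mu_t(X)-j_t(u)|\le L|h(X)-h(X')|+|\hat\mu_t(X')-j_t(u)|.
\]
Take $L^2$ norms conditionally on $T'=t$, an event of probability at least $\pi(u)$ that is independent of $X$. Bound the first norm on the right by the $L^3$ norm and use \eqref{eq:quantm2}. Since $192^{1/3}<6$,
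\[
\big(\E_u|\hat\mu_t(X)-\mu_t(X)|^2\big)^{1/2}\le6L^2\Big(\frac{\sqrt nM^2KR(u)}{\pi(u)}\Big)^{1/3}+\Big(\frac{R(u)}{\pi(u)}\Big)^{1/2}.
\]
Summing over $t$ gives \eqref{eq:cond}. Minkowski's inequality and $\E R(S)^{2/3}\le R^{2/3}$ give \eqref{eq:pehe}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
With $\mu_0=\mu_1=\PS$, take
\[
T=\one\{X\notin A\},\quad h=\PS-\min\{a,\dist(\cdot,A)\},\quad f_0(z)=z,\quad f_1(z)=z+a.
\]
Then $\hat\tau-\tau\equiv a$ and $R(u)\le a^2\Pr_u(0<\dist(X,A)<a)$.

If $X$ is uniform on $[0,1]^2$, $\PS(x)=x_2$, and $A=\{x_1\le1/2\}$, then $\pi\equiv1/2$ and $R(u)\le a^3$. Letting $a\downarrow0$ proves the first claim.

For the second claim, assume $\pi(u)>0$ and put $q=\Pr_u(0<\dist(X,A)<a)/\pi(u)$. The hypothesis gives $a\le C\{aq^{1/2}+(a^2q)^{1/3}\}$. Hence $q\ge\min\{1/(4C^2),a/(8C^3)\}$, and we let $a\downarrow0$.
\end{proof}

\subsection{Lemmas for Theorem~\ref{th:minimax}}

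From now on, constants depend only on $(m,d,s,L,\eta)$, and $N$ is large. Put
\[
\delta=(\log N/N)^{s/(2s+m)},\qquad\rho=N^{-s/(2s+1)}+N^{-2s/(2s+m+1)},
\]
so $\delta^2=o(\rho)$. Write $F=F_0$ and $\cS=\cS_0$. All statements also hold with the treatments exchanged.

For an integer $1/\ell\ge2$, divide $\cX$ into closed \emph{cells} of side $\ell$. A \emph{block} $Q$ is a cube of side $2\ell$ made of cells, and $x_Q$ is its center. Each cell lies in at most $2^m$ blocks, and any two cells that touch lie in a common block. Set
\[
p_t(Q)=\Pr(X\in Q,T=t),\qquad\omega(Q)=\min_tp_t(Q).
\]
The bounds on the density give $p_0(Q)p_1(Q)\asymp\ell^m\omega(Q)$.

\begin{lemma}[The groups meet at every score level]\label{le:mixed}
Call $Q$ \emph{mixed} if $\omega(Q)\ge c_1\ell^m$, where $c_1=\eta/(8L^2)$. There are $c,C_1>0$ such that, for $u\in\cS$ and $C_1\ell\le r\le1$, the number of mixed blocks with $\mu_0(Q)\subseteq B(u,r)$ is at least $c\,\ell^{1-m}F(B(u,r))$. In particular, there is such a block.
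\end{lemma}

\begin{proof}
Call a cell \emph{$t$-rich} if $T=t$ has conditional probability at least $\eta/(8L)$ in it. Let $E_t$ be the union of the $t$-rich cells, so $E_0\cup E_1=\cX$. Let $U$ be the union of the blocks that contain a $0$-rich cell and a $1$-rich cell, possibly the same one. These blocks are mixed.

Choose $C_1$ so that $\mu_0$ oscillates by less than $r/2$ on every block, and let $B=B(u,r/2)$. Summing over the cells that meet $\mu_0^{-1}(B)$ and are not $t$-rich gives
\[
\Pr(T=t,\ X\notin E_t,\ S\in B)\le\frac{\eta}{8L}F(B(u,r))\le\frac\eta8F(B).
\]
By Markov's inequality, on a set of $v\in B$ of measure at least $F(B)/2$, we have $\Pr_v(T=t,X\notin E_t)\le\eta/2$ for both $t$. For almost all these $v$, score overlap gives $\Pr_v(X\in E_t)\ge\eta/2$.

Let $g=(1-\dist(\cdot,E_1)/\ell)_+$. If $x\in E_t\setminus U$, then all cells containing $x$ are $t$-rich and touch no $(1-t)$-rich cell. Hence $g=t$ near $x$. Thus $|\nabla g|\le\one_U/\ell$, and (G3) gives
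\[
2{\textstyle\Pr_v}(X\in E_0\setminus U)\,{\textstyle\Pr_v}(X\in E_1\setminus U)\le(L/\ell){\textstyle\Pr_v}(X\in U).
\]
It follows that $\Pr_v(X\in U)\ge\min\{\eta/4,\eta^2\ell/(8L)\}$. Integrating over $v$ gives $\Pr(X\in U,S\in B)\ge c\ell F(B(u,r))$. Each block has probability at most $C\ell^m$, and each block meeting $\mu_0^{-1}(B)$ is mapped into $B(u,r)$. This proves the count, which is positive because $\cS$ is the support of $F$.
\end{proof}

\begin{lemma}[Polynomials]\label{le:poly}
Let $\varphi$ be a polynomial of degree at most $2\lceil\gamma\rceil$, and let $\|\varphi\|$ be the Euclidean norm of its coefficients.
\begin{enumerate}
\item[a)] If $w:Q\to[0,1]$ has average at least $\kappa>0$ on a cube $Q$, then $\int_Qw\varphi^2\ge c_\kappa|Q|\sup_Q\varphi^2$, with $c_\kappa>0$.
\item[b)] There are $c_2>0$ and $\varepsilon_0\in(0,1)$ with the following property. Let $u\in\cS$ and $|v-u|\le r\le1$. If every point of $\cS\cap B(u,r)$ is within $\varepsilon_0r$ of a set $V$, then $\sup_{w\in V}|\varphi((w-v)/r)|\ge c_2\|\varphi\|$.
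\end{enumerate}
\end{lemma}

\begin{proof}
a) Rescale $Q$ to the unit cube. The admissible weights form a weak$^*$ compact set, and the polynomials with $\sup_Q|\varphi|=1$ form a compact set. On their product the integral is continuous. It is positive because a nonzero polynomial vanishes only on a null set.

b) By (G5), the rescaled set $(\cS\cap B(u,r)-v)/r$ contains a ball of radius $1/L$ inside $B(0,2)$. By equivalence of norms, $\sup|\varphi|\ge2c_2\|\varphi\|$ on every such ball, for a uniform $c_2$. Since $\varphi$ is $C\|\varphi\|$-Lipschitz on $B(0,3)$, any sufficiently small $\varepsilon_0$ works.
\end{proof}

\begin{lemma}[Pilot estimator]\label{le:pilot}
There is an estimator $(g_0,g_1,\hat\imath_0,\hat\imath_1)$ of $(\mu_0,\mu_1,i_0,i_1)$ that always satisfies (G4), and has $\max_t\|g_t-\mu_t\|_\infty\le C\delta$ with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
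Take $\ell\asymp\delta^{1/s}$, so $N\ell^m\asymp\delta^{-2}\log N$. Let $\phi_Q(x)$ be the vector of monomials of degree less than $s$ in $(x-x_Q)/\ell$. Among the quadruples satisfying (G4), choose one that minimizes
\[
\Lambda(g)=\max_{Q,t}\Big|\frac1{N\ell^m}\sum_i\one\{X_i\in Q,T_i=t\}\,\phi_Q(X_i)(Y_i-g_t(X_i))^\top\Big|
\]
to within $\delta$. Searching a countable dense subset makes the choice measurable.

Bernstein's inequality and a union bound give an event of probability at least $1-1/N$ on which $\Lambda(\mu)\le C\delta$ and all the matrices
\[
G_{Q,t}=\frac1{N\ell^m}\sum_i\one\{X_i\in Q,T_i=t\}\,\phi_Q(X_i)\phi_Q(X_i)^\top
\]
are within $C\delta$ of their means. We work on this event.

On $Q$, Taylor's theorem gives $g_t-\mu_t=a^\top\phi_Q+O(\delta)$ for some coefficients $a$. Since $\Lambda(g)+\Lambda(\mu)\le C\delta$, we have $|G_{Q,t}a|\le C\delta$. If $p_t(Q)\ge c_1\ell^m$, Lemma~\ref{le:poly}a) bounds the smallest eigenvalue of $G_{Q,t}$ from below. In that case
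\begin{equation}\label{eq:local}
\sup_Q|g_t-\mu_t|\le C\delta.
\end{equation}
Thus \eqref{eq:local} holds for at least one $t$ on every block, and for both $t$ on mixed blocks.

Put $\Delta=\hat\imath_0-i_0$. Since $\hat\imath_0$ is Lipschitz,
\begin{equation}\label{eq:link}
g_1-\mu_1=\Delta\circ\mu_0+O(|g_0-\mu_0|)\quad\text{on }\cX.
\end{equation}
Hence $|\Delta|\le C\delta$ on the image $V$ of the mixed blocks under $\mu_0$. By Lemma~\ref{le:mixed}, every point of $\cS$ is within $C_1\ell$ of $V$.

Fix $u\in\cS$ and $r=C_1\ell/\varepsilon_0$. The Taylor polynomial of $\Delta$ at $u$, of degree less than $\gamma$, is $O(\delta+r^\gamma)=O(\delta)$ on $V\cap B(u,2r)$. By Lemma~\ref{le:poly}b), its constant term $\Delta(u)$ is $O(\delta)$. So $|\Delta|\le C\delta$ on all of $\cS$. By \eqref{eq:link}, the bound \eqref{eq:local} for $t=0$ now implies it for $t=1$. The reverse implication follows in the same way from $\hat\imath_1-i_1$.
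\end{proof}

The estimator $g_1-g_0$ is bounded, so Lemma~\ref{le:pilot} proves the upper bound in \eqref{eq:cate}.

Next, let $k_Q$ be the kernel of the orthogonal projection of $L^2(Q,dx)$ onto polynomials of degree at most $2(\lceil s\rceil-1)$, extended by zero outside $Q\times Q$. It is symmetric, and $|k_Q|\le C\ell^{-m}$. For independent observations $O=(X,T,Y)$ and $O'=(X',T',Y')$, define
\[
W_Q=k_Q(X,X')\,T(1-T').
\]
For a function $H$ of two observations, let $\U[H]=\{N(N-1)\}^{-1}\sum_{i\ne j}H(O_i,O_j)$.

\begin{lemma}[Matching under an arbitrary propensity score]\label{le:match}
For all sufficiently small $\ell$:
\begin{enumerate}
\item[a)] $c\,\omega(Q)\le\E W_Q\le\E|W_Q|\le C\omega(Q)$.
\item[b)] $|\E[W_Q(\mu_1(X)-\mu_1(X'))]|\le C\ell^s\omega(Q)$.
\item[c)] Let $H=\sum_QW_Q\psi_Q(O,O')$, where $\E[|\psi_Q|^2\mid X,T,X',T']\le a_Q^2$ on $\{W_Q\ne0\}$. Then
\[
\E|\U[H]-\E H|^2\le C\Big(\frac1N+\frac1{N^2\ell^m}\Big)\sum_Qa_Q^2\,\omega(Q).
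\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E|W_Q|\le C\ell^{-m}p_0(Q)p_1(Q)\le C\omega(Q)$. If $s=1$, then $k_Q=1/|Q|$ on $Q\times Q$, and the rest of a) and b) is immediate. Assume $s>1$ for these two parts. All integrals below are over $Q$.

a) Let $\varphi$ be the projection of $e$. Then
\[
I:=\iint k_Q(x,x')e(x)(1-e(x'))=\int e-\int\varphi^2=\int\{e(1-\varphi)^2+(1-e)\varphi^2\}.
\]
This expression is unchanged when $e$ is replaced by $1-e$, so assume $\int e\le|Q|/2$. If $\sup_Q|\varphi|\le1/2$, then $I\ge\frac14\int e$. Otherwise Lemma~\ref{le:poly}a), with weight $1-e$, gives $I\ge c|Q|$. In both cases $I\ge c\,\omega(Q)$. The density $p$ oscillates by $O(\ell^{\min(s-1,1)})$ on $Q$. Hence $\E W_Q=p(x_Q)^2I+o(1)\omega(Q)$, uniformly, which proves a).

b) The function $G(x,x')=k_Q(x,x')p(x)p(x')(\mu_1(x)-\mu_1(x'))$ is antisymmetric. Thus $\iint G=0$ and $\iint G(x,x')e(x)e(x')=0$. With $J(x)=\int G(x,x')\,dx'$, the expectation in b) equals both $\int eJ$ and $-\int(1-e)J$.

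Fix $x$, and expand $p(x')$ and $\mu_1(x)-\mu_1(x')$ around $x'=x$. The Taylor remainders are $O(\ell^{s-1})$ and $O(\ell^s)$, and the second function is $O(\ell)$. Their product is therefore within $O(\ell^s)$ of a polynomial in $x'$ that vanishes at $x$ and is reproduced by $k_Q$. Hence $|J|\le C\ell^s$. Finally, $\min\{\int e,\int(1-e)\}\le L\omega(Q)$.

c) Hoeffding's variance formula bounds the left side by
\[
CN^{-1}\big(\E|\E[H\mid O]|^2+\E|\E[H\mid O']|^2\big)+CN^{-2}\E|H|^2.
\]
The blocks have bounded overlap, so it suffices to bound each term separately. First, $\E|W_Q\psi_Q|^2\le C\ell^{-m}a_Q^2\omega(Q)$. Second, $\E[|W_Q|\mid O]\le C$, so the Cauchy--Schwarz inequality gives
\[
\E|\E[W_Q\psi_Q\mid O]|^2\le C\,\E[|W_Q||\psi_Q|^2]\le Ca_Q^2\omega(Q).
\]
The same holds given $O'$.
\end{proof}

\subsection{Upper bound for the ATE}

By symmetry it suffices to estimate $\E\mu_1(X)$. We use three independent samples of size $N$, which changes only constants. We project the final estimate onto a fixed ball containing $\E\mu_1(X)$, so failure of the pilot costs $O(1/N)$. Condition on the first sample, assume the conclusion of Lemma~\ref{le:pilot}, and write $g=g_0$.

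Take a new grid with $\ell\asymp\rho^{1/s}$, and set $b=C_2\rho^{1/\gamma}$ with $C_2\ge1$. Since $\gamma=\max(s,d+1)\ge2$,
\begin{equation}\label{eq:scales}
\frac1N+\frac1{N^2\ell^m}\le C\ell\rho^2,\qquad\delta=o(b),\qquad\ell\le Cb/C_2,\qquad b^{d+1}\ge\rho.
\end{equation}
Let $\varepsilon\le\varepsilon_0/4$ be a small constant, fixed in Step 3. Then choose $C_2$ so large that $C_1\ell\le\varepsilon b/4$, and that $\|g-\mu_0\|_\infty$ plus the oscillation of $\mu_0$ on any block is at most $\varepsilon b/10$.

\medskip\noindent\textbf{Step 1: group the blocks by estimated score.}
Choose a maximal $\varepsilon b$-separated set of \emph{nodes} in $g(\cX)$. There are $O(b^{-d})$ nodes. Write $w\sim v$ if $|w-v|\le2b$; each node has boundedly many such neighbors. Let $v(x)$ be a node nearest to $g(x)$, with ties broken in a fixed order. Put
\[
\cQ_w=\{Q:v(x_Q)=w\},\qquad D_w=\sum_{Q\in\cQ_w}\E W_Q,\qquad F_v=F(B(v,b)).
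\]
Then $F_v>0$, $\Pr(v(X)=v)\le F_v$, and $\sum_vF_v\le C$. On each block in $\cQ_w$ we have $|\mu_0-w|\le2\varepsilon b$.

For each node $w$, pick $u_w\in\cS$ within $\varepsilon b/10$ of $w$. A block with $\mu_0(Q)\subseteq B(u_w,\varepsilon b/4)$ has $|g(x_Q)-w|<\varepsilon b/2$, so it belongs to $\cQ_w$. Lemmas~\ref{le:mixed} and~\ref{le:match}a), with the doubling property in (G5), give
\begin{equation}\label{eq:D}
D_w\ge c\ell F(B(u_w,4b))\ge c\ell F_v\qquad(w\sim v).
\end{equation}

\noindent\textbf{Step 2: linearize the link.}
Let $q_v(u)$ be the vector of monomials of degree less than $\gamma$ in $(u-v)/b$, and let $\nabla q_v$ be its Jacobian. Define
\[
Z_v(O)=b\{q_v(g(X))+\nabla q_v(g(X))(Y-g(X))\}.
\]
Write the Taylor polynomial of $i_0$ at $v$ as $\varphi_v=\hat\imath_0(v)+b\,\theta_v^\top q_v$. Since $v=g(x)$ for some $x$, Lemma~\ref{le:pilot} gives $|i_0(v)-\hat\imath_0(v)|\le C\delta$. Hence $|\theta_v|\le C_3$ for a constant $C_3$.

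On $\{T=0,\ |g(X)-v|\le3b\}$, we have $\E[|Z_v|^2\mid X,T]\le C$, and
\begin{align}
\E[Z_v\mid X,T]&=b\,q_v(\mu_0(X))+O(\delta^2/b),\label{eq:Z1}\\
\E[\hat\imath_0(v)+\theta_v^\top Z_v\mid X,T]&=\varphi_v(\mu_0(X))+O(\delta^2)=\mu_1(X)+O(\rho).\label{eq:Z2}
\end{align}
Here we used that $q_v$ has second derivatives $O(b^{-2})$ on $B(v,4b)$, that $\varphi_v$ has bounded second derivatives there, and that $b^\gamma+\delta^2=O(\rho)$.

On the second sample, write $\U_w[\psi]=\U[\sum_{Q\in\cQ_w}W_Q\psi]$ and $Z'_v=Z_v(O')$. Let $\hat\theta_v$ minimize
\[
\sum_{w\sim v}\left|\frac{\U_w[Y-\hat\imath_0(v)-\theta^\top Z'_v]}{\U_w[1]}\right|^2
\]
over $\theta$. Set $\hat\theta_v=0$ if a denominator vanishes, the minimizer is not unique, or its norm exceeds $C_3+1$. Our estimator is the average over the third sample of
\begin{equation}\label{eq:est}
TY+(1-T)\{\hat\imath_0(v(X))+\hat\theta_{v(X)}^\top Z_{v(X)}(O)\}.
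\end{equation}

\noindent\textbf{Step 3: the population equations are well conditioned.}
Let $A_v$ be the matrix with rows $\E\U_w[Z'_v]^\top/D_w$, for $w\sim v$. By Lemma~\ref{le:match}a), each row is a signed average with total mass one and bounded total variation. By \eqref{eq:Z1}, it equals
\[
b\{q_v(w)+O(\varepsilon)+o(1)\}^\top,
\]
where the constant in $O(\varepsilon)$ depends on neither $\varepsilon$ nor $C_2$.

Every point of $\cS\cap B(u_v,b)$ is within $2\varepsilon b$ of a neighbor of $v$. Lemma~\ref{le:poly}b) therefore gives $\max_{w\sim v}|q_v(w)^\top a|\ge c_2|a|$ for all vectors $a$. We fix $\varepsilon$ small enough to conclude that $|A_va|\ge c_2b|a|/2$. All singular values of $A_v$ are then of order $b$.

\medskip\noindent\textbf{Step 4: expand the local fits.}
Put $r_v=Y-\hat\imath_0(v)-\theta_v^\top Z'_v$. By \eqref{eq:Z2} and Lemma~\ref{le:match}a) and b), we have $|\E\U_w[r_v]|\le C\rho D_w$ for $w\sim v$. Define
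\[
\lambda_{vw}=\frac{\U_w[r_v]-\E\U_w[r_v]}{D_w},\qquad
\xi_v=\max_{w\sim v}\ \max_{\psi\in\{1,Z'_v,r_v\}}\frac{|\U_w[\psi]-\E\U_w[\psi]|}{D_w}.
\]
Lemma~\ref{le:match}c), \eqref{eq:scales}, and \eqref{eq:D} give
\begin{equation}\label{eq:xi}
\E\xi_v^2\le C\ell\rho^2\sum_{w\sim v}D_w^{-1}\le C\rho^2/F_v.
\end{equation}
Let $\lambda_v$ have rows $\lambda_{vw}^\top$, and let $^+$ denote the pseudoinverse. We claim that, for every value of the second sample,
\begin{equation}\label{eq:expand}
b(\hat\theta_v-\theta_v)=bA_v^+\lambda_v+O(\rho+\xi_v^2/b).
\end{equation}

Suppose first that $\xi_v\le cb$ for a small constant $c$. The matrix $\hat A_v$ with rows $\U_w[Z'_v]^\top/\U_w[1]$ satisfies $|\hat A_v-A_v|\le C\xi_v$. So it has full column rank, $|\hat A_v^+|\le C/b$, and $|\hat A_v^+-A_v^+|\le C\xi_v/b^2$. Also,
\[
\U_w[r_v]/\U_w[1]=\lambda_{vw}+O(\rho+\xi_v^2).
\]
The least squares solution thus differs from $\theta_v$ by $\hat A_v^+\{\lambda_v+O(\rho+\xi_v^2)\}$. This difference has norm at most $1$ for small $c$ and large $N$. Hence the solution is not reset to zero, and \eqref{eq:expand} follows.

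If $\xi_v>cb$, then $b|\hat\theta_v-\theta_v|\le Cb$ and $b|A_v^+\lambda_v|\le C\xi_v$. Both are $O(\xi_v^2/b)$, so \eqref{eq:expand} holds again.

\medskip\noindent\textbf{Step 5: sum over the nodes.}
Given the first two samples, the average of \eqref{eq:est} has variance $O(1/N)=O(\rho^2)$. Put $z_v=\E[(1-T)\one\{v(X)=v\}Z_v]$. By \eqref{eq:Z1}, $|z_v|\le CbF_v$. By \eqref{eq:Z2} and \eqref{eq:expand}, the conditional bias is
\[
\sum_v(\hat\theta_v-\theta_v)^\top z_v+O(\rho)
=\sum_v\sum_{w\sim v}\alpha_{vw}\lambda_{vw}+O\Big(\rho+\sum_vF_v\xi_v^2/b\Big).
\]
Here the $\alpha_{vw}$ are the entries of $(A_v^+)^\top z_v$. They do not depend on the second sample, and $|\alpha_{vw}|\le CF_v$.

By \eqref{eq:xi} and \eqref{eq:scales}, the remainder has expected size $O(\rho+\rho^2b^{-d-1})=O(\rho)$. The double sum is a centered statistic of the form in Lemma~\ref{le:match}c), with $\psi_Q=\sum_{v\sim w}\alpha_{vw}r_v/D_w$ for $Q\in\cQ_w$. By \eqref{eq:scales} and \eqref{eq:D}, its second moment is at most
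\[
C\ell\rho^2\sum_w\sum_{v\sim w}F_v^2/D_w\le C\rho^2\sum_vF_v\le C\rho^2.
\]
This proves the upper bound in \eqref{eq:ate}. \qed

\subsection{Lower bounds}

Let $X$ be uniform. Given $(X,T)$, let the coordinates of $Y(t)$ be independent and take values in $\{-3,3\}$, with mean $\mu_t(X)\in[0,2]^d$. The Kullback--Leibler (KL) divergence between two such laws is at most a constant times the squared distance between their means. We use scores
\[
\PS_G(x)=(x_2+G(x),x_3,\dots,x_{d+1}),
\]
where $G$ is smooth, vanishes when $x_2\in\{0,1\}$, and has small $C^s$ norm.

Since $s\ge1$, the map $\Phi$ that replaces $x_2$ by $x_2+G(x)$ is a bi-Lipschitz bijection of the cube. It preserves $x_1$, and its Jacobian is close to one. Thus $\Phi(X)$ has density close to one, and $\PS_G(X)$ consists of $d$ of its coordinates. Consequently $\PS_G(X)$ satisfies (G3) and (G5) with constants depending only on the dimensions. The links used below, and their inverses, are smooth on the relevant cubes and extend to $\R^d$ with uniformly bounded $C^\gamma$ norms. So all processes below satisfy (G3)--(G5) and (D3) when $L$ is large. Let $c_0>0$ be a small constant.

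\medskip\noindent\textbf{CATE.}
Take $e\equiv1/2$, $\mu_0=\PS_G$, and $\mu_1=2\PS_G$, so $\tau=\PS_G$. Let $\ell\asymp\delta^{1/s}$. Let $G$ be either zero or $c_0\ell^s$ times a fixed smooth bump, rescaled to one of the $\ell^{-m}$ cells. The resulting CATEs are separated by $cc_0\ell^s$ in supremum norm. The KL divergence of each sample law from the one with $G=0$ is at most $Cc_0^2N\ell^{2s+m}\le Cc_0^2\log(\ell^{-m})$. For small $c_0$, the multiple-hypothesis bound \cite[Theorem~2.5]{tsy} gives the lower bound in \eqref{eq:cate}.

\medskip\noindent\textbf{ATE.}
Take $\ell\asymp\rho^{1/s}$ and $a=c_0\ell^s$. Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$. Let $\zeta(x)=\zeta_0((x_1-1/2)/\ell)$, where $\zeta_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$.

Use the grid in $(x_2,\dots,x_m)$ to divide the slab $\{|x_1-1/2|\le\ell\}$ into boxes $B_k$. Choose smooth functions $\beta_k$ that equal $1$ on $B_k$, vanish at distance at least $\ell$ from $B_k$, and have derivatives of order $j$ bounded by $C_j\ell^{-j}$.

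Draw independent cutoffs $\vartheta_k$, uniform on $(0,1)$. Given the cutoffs, assign treatment deterministically:
\[
T=\one\{\zeta(X)>\vartheta_k\}\ \text{ on }B_k,\qquad T=\zeta(X)\ \text{ outside the slab}.
\]
Put $\Gamma=\zeta+\sum_k(1-2\vartheta_k)\beta_k$ and $G(x)=a\chi(x_2)\Gamma(x)$. Consider
\[
H_0:\ \mu_0=\mu_1=\PS_G,\qquad\quad
H_1:\ \mu_t(x)=(x_2+ta\chi(x_2),x_3,\dots,x_{d+1}).
\]
We have $\|G\|_{C^s}\le Cc_0$ for all cutoffs. Under either hypothesis, the density of $X_1$ given the score is $1+O(c_0)$, so $\pi(S)\ge\eta$ for small $c_0$ and large $N$. All these processes therefore lie in $\mathcal P$. The first coordinate of the ATE is $0$ under $H_0$ and $a\int\chi$ under $H_1$.

We compare the two sample laws obtained by averaging over the cutoffs. For a single subject with covariate $x$,
\begin{equation}\label{eq:single}
\E[\Gamma(x)\mid T]=T.
\end{equation}
Outside the slab, this holds because $\E\Gamma(x)=\zeta(x)=T$. On $B_k$, the other cutoffs are independent of $T$ and contribute zero. Moreover, $\beta_k=1$ there, and $1-2\vartheta_k$ has mean $1-\zeta(x)$ given $T=1$ and mean $-\zeta(x)$ given $T=0$. This proves \eqref{eq:single}. The outcome law is affine in the first coordinate of its mean. So, given $X$, a single pair $(T,Y)$ has the same law under the two mixtures.

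Now condition on all $N$ covariates, whose law is the same under both mixtures. A subject's data depend only on the cutoffs of boxes within distance $\ell$. Call a subject \emph{crowded} if one of these boxes is also within distance $\ell$ of another subject. A crowded subject lies within $2\ell$ of $\{x_1=1/2\}$ and within $C\ell$ of another subject. Hence the expected number of crowded subjects is at most $CN\ell\min(1,N\ell^m)$.

Each uncrowded subject is conditionally independent of all the others and has the same law under both mixtures, so it contributes nothing to the KL divergence. For the crowded subjects, revealing the cutoffs can only increase the divergence. The cutoffs have the same law under both mixtures. Given the cutoffs, the treatments agree, and the outcomes are independent with means that differ by $O(a)$. The total divergence is therefore at most
\[
Ca^2N\ell\min(1,N\ell^m)=Cc_0^2\min(N\ell^{2s+1},N^2\ell^{2s+m+1})\le C'c_0^2.
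\]
For small $c_0$, Pinsker's inequality bounds the total variation distance between the mixtures by $1/2$. Every estimator then has expected error at least $\frac14a\int\chi\asymp\rho$ under one of the mixtures, and hence under some member of $\mathcal P$. This proves the lower bound in \eqref{eq:ate} and completes the proof of Theorem~\ref{th:minimax}. \qed

\end{document}
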